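\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{arg\,max}
\def\cD{\mathcal{D}}
\def\Ds{\mathcal{D}_s}
\def\Dt{\mathcal{D}_t}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\n{\mathcal{N}}
\def\Phis{\mathcal{S}(\Phi)}
\def\Phic{\mathcal{C}(\Phi)}
\def\ind{\mathbf{1}}

\title{Relabel Once: A Short Proof of Generalization\\ Under the Statistical IRM Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier trained on one distribution can succeed on a very different one when some feature map aligns the two. Bhattacharjee, Rittler and Chaudhuri gave conditions under which such a map can be found from source data alone, or with the help of unlabeled target data. We give a short, elementary proof that handles both cases together. The learner relabels its sample once, in a pseudometric that dominates all candidate feature maps. After that, the analysis of feature selection is just the triangle inequality. The argument removes the hypothesis of finite distance dimension, and yields a classifier that is, with high probability, Bayes optimal at every point of the target support. The same lemmas give short proofs of those authors' guarantees for a known feature map and for labeled target data.
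\end{abstract}

\section{Introduction}

In the problem of distribution shift, a learner sees labeled data from a source $\Ds$ and is evaluated on a target $\Dt$. Bounds based on a discrepancy between the two say little when their supports are far apart. Bhattacharjee, Rittler and Chaudhuri \cite{brc24} proposed an alternative, the Statistical IRM Assumption: some unknown member of a class $\Phi$ of feature maps keeps the source classes apart and sends each target point near source points of the same Bayes label. Their central guarantees \cite[Theorems 3 and 5]{brc24} say that target labels are unnecessary, provided every map that passes the tests available to the learner is in fact suitable.

The difficulty in proving this is label noise. The learner wants a map with a large margin, but margins are defined by Bayes labels, which it does not see. In \cite{brc24}, each $\phi\in\Phi$ estimates these labels with its own nearest neighbor classifier, so infinitely many classifiers must be controlled at once. The proofs bound the VC dimension of four auxiliary classes, split the sample into four or five parts, and analyze three estimators. They then pass to convergent subsequences in $\Phi$ to turn statements about most points into statements about all points.

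We observe that the Bayes labels do not depend on $\phi$, so they need only be estimated once. We do so by a nearest neighbor vote in the pseudometric
\[
d_\Phi(x,x')=\max_{\phi\in\Phi}d_\cZ\big(\phi(x),\phi(x')\big).
\]
Points that are close in $d_\Phi$ are close under every map. Applied to the unknown suitable map, this shows that each vote is taken within one class, so that a union bound over $n$ votes recovers all $n$ Bayes labels. Applied to an arbitrary map, it shows that the relabeled sample measures that map's margin accurately. No further probability is needed.

\subsection{An Illustrative Example}

Here is a noisy variant of \cite[Figure 1(b)]{brc24}. Let $\Phi$ consist of the two coordinate projections of $[0,1]^2$. The source has one class at $(0,0)$ and the other at $(1,1)$, with labels flipped with probability $0.1$. The target has these classes at $(\frac12,0)$ and $(\frac12,1)$. In a large source sample, conflicting labels occur at the same point, so both projections appear to have margin zero. A vote in $d_\Phi$, here the $\ell_\infty$ distance, removes the flips and reveals that both have margin $1$. Unlabeled data settle the choice: the first projection leaves the target at distance $\frac12$ from the source, and the second at distance $0$.

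\subsection{Guarantees Beyond Finite Distance Dimension}

Our main result, Theorem \ref{thm:main}, contains Theorems 3 and 5 of \cite{brc24} and strengthens them in two ways. First, the excess risk is zero rather than at most $\epsilon$. Second, it drops the requirement that $\Phi$ have finite distance dimension (Definition \ref{def:dd}), as well as the technical assumptions of \cite[Appendix B]{brc24}. We also prove the two other generalization guarantees of \cite{brc24}, as Theorems \ref{thm:known} and \ref{thm:labeled}. Neither is needed for Theorem \ref{thm:main}. The hardness results and the dimension estimates in \cite{brc24} are separate statements, which we do not revisit.

\section{Related Work}

Discrepancy-based bounds for distribution shift are developed in \cite{bendavid10}, and nearest neighbors under covariate shift are studied in \cite{urner14}. The Statistical IRM Assumption adapts Invariant Risk Minimization \cite{arjovsky19} to nearest neighbors.

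The closest work is \cite{brc24}. We take from it the framework and the selection criterion, namely source margin minus a multiple of the distance from target to source. Our technical lemmas also have counterparts there, although we prove each from scratch. A conference version \cite{brc26} has since appeared, whose abstract emphasizes target sample complexity and the distance dimension. Our comparisons and theorem numbers refer only to the arXiv text, and we know of no simpler proof of its results.

Cleaning a sample by a nearest neighbor vote is an old idea. Wilson \cite{wilson72} deletes points that are outvoted, and Xue and Kpotufe \cite{xue18} relabel points by $k$-NN before predicting with $1$-NN. Analyzing a vote by first locating the neighbors and then concentrating their labels is standard \cite{chaudhuri14}, and nearest neighbors near the support of well-separated data are studied in \cite{bc20}. Our contribution is to relabel in $d_\Phi$ before selecting a map, which removes the need for VC theory in the selection step.

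\section{Preliminaries}

We work in the setting of \cite{brc24}. The instance space $(\cX,d_\cX)$ and feature space $(\cZ,d_\cZ)$ are compact metric spaces, and the label set $\cY$ is finite. A distribution $\cD=(\mu,\eta)$ has Borel marginal $\mu$ and conditional label probabilities $\eta(y|x)$. The \textbf{risk} of a classifier is $R(h,\cD)=\Pr_{(X,Y)\sim\cD}[h(X)\ne Y]$. It is minimized by the \textbf{Bayes classifier} $x\mapsto\argmax_y\eta(y|x)$.

\subsection{Source and Target}

The source $\Ds=(\mu_s,\eta_s)$ and target $\Dt=(\mu_t,\eta_t)$ have Bayes classifiers $g_s,g_t$ and Bayes risks $R_s^*,R_t^*$. We write $A=\supp(\mu_s)$ and $B=\supp(\mu_t)$. Samples lie in the corresponding support almost surely, and we assume that they do.

\subsection{Feature Maps}

The class $\Phi$ consists of continuous maps $\cX\to\cZ$ and is compact in the supremum metric. Put
\[
d_\phi(x,x')=d_\cZ(\phi(x),\phi(x')),\qquad d_\Phi=\max_{\phi\in\Phi}d_\phi .
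\]
The function $(\phi,x,x')\mapsto d_\phi(x,x')$ is continuous on a compact space, hence uniformly continuous. Thus $d_\Phi$ is a continuous pseudometric on $\cX$.

We write $\cD^\phi=(\mu^\phi,\eta^\phi)$ for the law of $(\phi(X),Y)$. Its support is $\supp(\mu^\phi)=\phi(\supp(\mu))$, since the latter set is compact and has full mass, and every neighborhood of one of its points has positive mass.

\subsection{Nearest Neighbors}

Fix integers $1\le k_n\le n$ with $k_n/n\to0$ and $k_n/\log n\to\infty$. For a sample $S=((X_i,Y_i))_{i\le n}$, let $\n_S^\phi(x)$ be the most frequent label among the $k_n$ sample points nearest to $x$ in $d_\phi$. Define $\n_S^\Phi(x)$ in the same way using $d_\Phi$. Ties are broken by fixed orders on the indices and on $\cY$, and sample points are counted with multiplicity.

\subsection{Margin Conditions}

\begin{definition}
A distribution $(\mu,\eta)$ is \textbf{separated}, with \textbf{margin} $\rho>0$ and \textbf{label margin} $\Delta>0$, if $\supp(\mu)$ is partitioned into pieces indexed by $\cY$ such that the least distance between different pieces is $\rho$, and $\eta(y|x)>\eta(y'|x)+\Delta$ whenever $x$ lies in piece $y$ and $y'\ne y$.
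\end{definition}

The Bayes classifier of a separated distribution equals $y$ on piece $y$, so it is locally constant on the support. Since $\eta^\phi$ is defined only up to null sets, we call $\cD^\phi$ separated if the definition holds for some version of $\eta^\phi$. Throughout, $\Ds$ is separated, with pieces $A_y$ and label margin $\Delta$.

\section{The Statistical IRM Assumption}

We now recall what \cite{brc24} asks of a feature map. Fix a constant $\Lambda>2$, and let $\rho^\phi$ denote the margin of $\Ds^\phi$ when that distribution is separated.

\begin{definition}
Suppose $\Ds^\phi$ is separated. The map $\phi$
\begin{enumerate}
\item \textbf{source-preserves} if $\Ds^\phi$ has Bayes risk $R_s^*$;
\item \textbf{contracts} if for each $b\in B$ there is $a\in A$ with $d_\phi(a,b)<\rho^\phi/\Lambda$;
\item \textbf{Bayes-unifies} if $g_s(a)=g_t(b)$ for all $a\in A$ and $b\in B$ with $d_\phi(a,b)<\rho^\phi/2$.
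\end{enumerate}
Let $\Phis$ and $\Phic$ be the sets of source-preserving and of contracting maps in $\Phi$, and let $\Phi^*$ be the set of maps with all three properties.
\end{definition}

\begin{assumption}[Statistical IRM Assumption]\label{as:sirm}
The set $\Phi^*$ is nonempty.
\end{assumption}

A learner who is told a member of $\Phi^*$ can simply run nearest neighbors in its feature space.

\begin{theorem}[Statistical IRM Theorem; {\cite[Theorem 1]{brc24}}]\label{thm:known}
Let $\phi^*\in\Phi^*$ and $\epsilon,\delta>0$. For all sufficiently large $n$, with probability at least $1-\delta$ over $S\sim\Ds^n$,
\[
R(\n_S^{\phi^*},\Dt)\le R_t^*+\epsilon .
\]
\end{theorem}

The real problem is therefore to find such a map from data.

\section{Generalization Without Labeled Samples from $\Dt$}

Source data can test whether a map source-preserves, and unlabeled target data can also test whether it contracts. The main theorem says that learning is possible whenever the available tests single out $\Phi^*$.

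\begin{theorem}[Main theorem; cf.\ {\cite[Theorems 3 and 5]{brc24}}]\label{thm:main}
There are learning rules $L_0$ and $L_\Lambda$, depending only on $\Phi$, $\Lambda$ and $(k_n)$, such that under Assumption \ref{as:sirm} the following hold for every $\delta>0$.
\begin{enumerate}
\item[(a)] If $\Phi^*=\Phis$, there is $N$ such that for all $n\ge N$, with probability at least $1-\delta$ over $S\sim\Ds^n$, the classifier $L_0(S)$ equals $g_t$ on all of $\supp(\mu_t)$.
\item[(b)] If $\Phi^*=\Phis\cap\Phic$, there are $N,M$ such that for all $n\ge N$ and $m\ge M$, with probability at least $1-\delta$ over $S\sim\Ds^n$ and $U\sim\mu_t^m$, the classifier $L_\Lambda(S,U)$ equals $g_t$ on all of $\supp(\mu_t)$.
\end{enumerate}
In particular, on these events the target risk is exactly $R_t^*$.
\end{theorem}

Both rules relabel $S$ by $\n_S^\Phi$, pick the map with the best empirical score, and predict by nearest neighbors. They are specified and analyzed in Appendix \ref{app:main}.

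\section{Generalization With Labeled Samples from $\Dt$}

When neither hypothesis of Theorem \ref{thm:main} holds, one can choose the map by validation on target labels. This is the only place where we use the following complexity measure from \cite{brc24}.

\begin{definition}\label{def:dd}
The \textbf{distance dimension} $\partial(\Phi)$ is the VC dimension of the class of comparers $(x_1,x_2,x_3,x_4)\mapsto\ind[d_\phi(x_1,x_2)\ge d_\phi(x_3,x_4)]$, for $\phi\in\Phi$.
\end{definition}

\begin{theorem}[{\cite[Theorem 7]{brc24}}]\label{thm:labeled}
Suppose Assumption \ref{as:sirm} holds, and let $\epsilon,\delta\in(0,1)$. There is $N$ such that if
\[
n\ge N\quad\text{and}\quad m\ge 2^{14}\,\frac{\partial(\Phi)\log(n+\partial(\Phi))+\log(1/\delta)}{\epsilon^2},
\]
then with probability at least $1-\delta$ over independent $S\sim\Ds^n$ and $T\sim\Dt^m$, any $\hat\phi\in\Phi$ minimizing the empirical risk of $\n_S^{\hat\phi}$ on $T$ satisfies $R(\n_S^{\hat\phi},\Dt)\le R_t^*+\epsilon$.
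\end{theorem}

Compactness does not force $\partial(\Phi)<\infty$. For example, the $1$-Lipschitz maps $[0,1]\to[0,1]$ form a compact class. They can take any sufficiently small values on a given finite set, so their comparers shatter every finite family of quadruples whose entries are all distinct. Theorem \ref{thm:main} applies to such classes as well.

\section{Discussion}

Without target labels, learning under the Statistical IRM Assumption splits into a statistical task that involves no choice of map, and a choice of map that involves no statistics. Compactness of $\Phi$ is all that is needed to connect them. As in \cite{brc24}, the guarantees concern the large sample regime: $N$ and $M$ depend on the distributions, here through the margins and the masses of small $d_\Phi$-balls. We make no claim about the computational cost of optimizing over $\Phi$.

\appendix

\section{Technical Lemmas}

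\subsection{Margins}

We first express source preservation and contraction through two numbers:
\[
\rho(\phi)=\min\{d_\phi(a,a'): a,a'\in A,\ g_s(a)\ne g_s(a')\},\qquad
\beta(\phi)=\max_{b\in B}\min_{a\in A}d_\phi(a,b).
\]
The extrema are attained because $B$ and the pieces $A_y$ are compact.

\begin{lemma}\label{lem:margin}
We have $\Phis=\{\phi:\rho(\phi)>0\}$, and $\rho^\phi=\rho(\phi)$ on this set. Consequently, $\Phis\cap\Phic=\{\phi:\rho(\phi)-\Lambda\beta(\phi)>0\}$.
\end{lemma}

\begin{proof}
If $\rho(\phi)>0$, the sets $\phi(A_y)$ partition $\phi(A)$ with margin $\rho(\phi)$, and for $X\in A$ we have $\phi(X)\in\phi(A_y)$ exactly when $X\in A_y$. Since $\eta_s^\phi(\cdot|\phi(X))=\mathbb{E}[\eta_s(\cdot|X)\mid\phi(X)]$, the label margin passes from $A_y$ to $\phi(A_y)$, after a change on a null set. So $\Ds^\phi$ is separated, and its Bayes classifier $h$ satisfies $h\circ\phi=g_s$ on $A$. Hence $\phi\in\Phis$.

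Conversely, let $\phi\in\Phis$, and let $h$ be the Bayes classifier of $\Ds^\phi$. Then $h\circ\phi$ has source risk $R_s^*$, so the label margin forces $h\circ\phi=g_s$ almost everywhere. Both functions are locally constant on the support $A$, so they agree on all of $A$. The pieces of $\Ds^\phi$ are therefore the sets $\phi(A_y)$, and $\rho(\phi)=\rho^\phi>0$.

Finally, contraction says precisely that $\beta(\phi)<\rho^\phi/\Lambda$.
\end{proof}

\subsection{Neighbors and their votes}

Call $S$ \textbf{$r$-dense} if every $a\in A$ has at least $k_n$ of the points $X_i$ within $d_\Phi$-distance $r$. Call $U$ \textbf{$r$-dense} if every $b\in B$ has at least one point of $U$ within $d_\Phi$-distance $r$. Because $d_\phi\le d_\Phi$, the same statements then hold in $d_\phi$ for all $\phi\in\Phi$ simultaneously.

\begin{lemma}\label{lem:dense}
For fixed $r>0$, the probabilities that $S\sim\Ds^n$ and $U\sim\mu_t^m$ are $r$-dense tend to $1$ as $n\to\infty$ and $m\to\infty$, respectively.
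\end{lemma}

\begin{proof}
Cover $A$ by finitely many open $d_\Phi$-balls of radius $r/2$ centered in $A$. Each has positive mass and diameter at most $r$. By the law of large numbers and $k_n/n\to0$, with probability tending to $1$ each contains at least $k_n$ sample points. The same argument applies to $B$.
\end{proof}

Density places the neighbors of a target point in the correct class. Put $c=\frac12-\frac1\Lambda>0$.

\begin{lemma}\label{lem:neighbors}
Let $\phi\in\Phi^*$, and let $S$ be $r$-dense with $r\le c\rho(\phi)$. For every $b\in B$, each of the $k_n$ nearest neighbors $X_i$ of $b$ in $d_\phi$ has $g_s(X_i)=g_t(b)$.
\end{lemma}

\begin{proof}
Contraction gives $a\in A$ with $d_\phi(a,b)<\rho(\phi)/\Lambda$, and $k_n$ sample points lie within $r$ of $a$. So the $k_n$ nearest neighbors of $b$ are at distance less than $\rho(\phi)/\Lambda+r\le\rho(\phi)/2$, and Bayes-unification applies.
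\end{proof}

A vote taken within one class is rarely wrong. Put $\theta_n=|\cY|e^{-k_n\Delta^2/2}$, and note that $n\theta_n\to0$ because $k_n/\log n\to\infty$.

\begin{lemma}\label{lem:vote}
Condition on $X_1,\dots,X_n$, and fix $k_n$ indices $i$ with $g_s(X_i)=y$. With probability at least $1-\theta_n$, the unique most frequent label among the corresponding $Y_i$ is $y$.
\end{lemma}

\begin{proof}
For $y'\ne y$, the variables $\ind[Y_i=y]-\ind[Y_i=y']$ are independent, lie in $[-1,1]$, and have means at least $\Delta$. By Hoeffding's inequality \cite{hoeffding63}, a sum of $k_n$ such variables is nonpositive with probability at most $e^{-k_n\Delta^2/2}$. Take a union bound over $y'$.
\end{proof}

\section{Proof of Theorem \ref{thm:known}}

\begin{proof}
Fix $0<r\le c\rho(\phi^*)$, and condition on points $X_1,\dots,X_n$ for which $S$ is $r$-dense. By Lemmas \ref{lem:neighbors} and \ref{lem:vote}, each $b\in B$ has $\n_S^{\phi^*}(b)\ne g_t(b)$ with probability at most $\theta_n$. The excess risk is at most $\mu_t\{\n_S^{\phi^*}\ne g_t\}$, so its conditional expectation is at most $\theta_n$. By Markov's inequality, it exceeds $\epsilon$ with probability at most $\Pr[S\text{ is not $r$-dense}]+\theta_n/\epsilon$. This tends to $0$ by Lemma \ref{lem:dense}.
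\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Description of the learning rule}

Take $\lambda=0$ in case (a) and $\lambda=\Lambda$ in case (b). When $\lambda=0$, everything involving $U$ or $\hat\beta$ is omitted.

\begin{algorithm}[H]
\caption{$L_\lambda(S,U)$}
\begin{algorithmic}[1]
\State $\hat Y_i\gets\n_S^\Phi(X_i)$ for each $i$, and $\hat S\gets((X_i,\hat Y_i))_{i\le n}$
\State $\hat\rho(\phi)\gets\min\{d_\phi(X_i,X_j):\hat Y_i\ne\hat Y_j\}$
\State $\hat\beta(\phi)\gets\max_{u\in U}\min_i d_\phi(X_i,u)$
\State $\hat\phi\gets$ any maximizer over $\Phi$ of $\hat F=\hat\rho-\lambda\hat\beta$
\State \textbf{return} $\n_{\hat S}^{\hat\phi}$
\end{algorithmic}
\end{algorithm}

A maximizer exists because $\hat F$ is continuous and $\Phi$ is compact. If all the $\hat Y_i$ coincide, any $\hat\phi$ may be used.

\subsection{Proving the theorem}

\begin{proof}
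Let $F=\rho-\lambda\beta$. By Lemma \ref{lem:margin}, the hypothesis in either case says that
\[
\Phi^*=\{\phi\in\Phi:F(\phi)>0\}.
\]
Fix $\phi^*\in\Phi^*$, and put\footnote{If one admits a source with a single Bayes label, and hence infinite margins, then Assumption \ref{as:sirm} gives $\Phi^*=\Phi$. In that case take $r=1$ and skip Step 2.}
\[
\gamma=F(\phi^*)>0,\qquad r=\min\Big\{\frac{c\gamma}{2},\ \frac{\gamma}{4+4\lambda}\Big\}.
\]

\emph{Step 1: the new labels are the Bayes labels.} Condition on points $X_1,\dots,X_n$ for which $S$ is $r$-dense. If $X_j$ is among the $k_n$ nearest neighbors of $X_i$ in $d_\Phi$, then
\[
d_{\phi^*}(X_i,X_j)\le d_\Phi(X_i,X_j)\le r<\gamma\le\rho(\phi^*),
\]
so $g_s(X_j)=g_s(X_i)$. By Lemma \ref{lem:vote} and a union bound, $\hat Y_i=g_s(X_i)$ for all $i$ with conditional probability at least $1-n\theta_n$. Together with Lemma \ref{lem:dense}, this gives $N,M$ such that for $n\ge N$ and $m\ge M$, with probability at least $1-\delta$, both samples are $r$-dense and every $\hat Y_i$ equals $g_s(X_i)$. The rest of the proof is deterministic on this event.

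\emph{Step 2: the selected map lies in $\Phi^*$.} For every $\phi\in\Phi$,
\[
\rho(\phi)\le\hat\rho(\phi)\le\rho(\phi)+2r,\qquad |\hat\beta(\phi)-\beta(\phi)|\le r .
\]
The first inequality holds because $\hat\rho$ is a minimum over fewer pairs. For the second, take a pair attaining $\rho(\phi)$ and move each endpoint to a sample point within $d_\Phi$-distance $r$. As in Step 1, such a move does not change the Bayes label. For the third, replacing $A$ by the sample in the definition of $\beta(\phi)$ raises the value by an amount in $[0,r]$, and then replacing $B$ by $U$ lowers it by an amount in $[0,r]$. Since $\hat\phi$ maximizes $\hat F$,
\[
F(\hat\phi)\ \ge\ \hat F(\hat\phi)-(2+\lambda)r\ \ge\ \hat F(\phi^*)-(2+\lambda)r\ \ge\ \gamma-(2+2\lambda)r\ \ge\ \gamma/2 .
\]
Hence $\hat\phi\in\Phi^*$ and $\rho(\hat\phi)\ge\gamma/2$.

\emph{Step 3: every target point is classified optimally.} We have $r\le c\gamma/2\le c\rho(\hat\phi)$, so Lemma \ref{lem:neighbors} applies to $\hat\phi$. For each $b\in B$, all $k_n$ nearest neighbors of $b$ in $d_{\hat\phi}$ carry the label $\hat Y_i=g_s(X_i)=g_t(b)$. Thus $\n_{\hat S}^{\hat\phi}(b)=g_t(b)$.
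\end{proof}

\section{Proof of Theorem \ref{thm:labeled}}

We count distance comparisons as in \cite{brc24}, but use the count directly instead of converting it to a VC dimension. We need two classical facts about classes of $\{0,1\}$-valued functions \cite[Chapters 12 and 13]{dgl96}, under the usual measurability conventions. By \emph{Sauer's lemma}, a class of VC dimension $v$ induces at most $(q+1)^v$ patterns on $q$ points. By the \emph{Vapnik--Chervonenkis inequality}, if a class induces at most $s$ patterns on any $m$ points, then with probability at least $1-8se^{-mt^2/32}$ all of its empirical means over $m$ i.i.d.\ draws are within $t$ of their expectations.

\begin{proof}
Fix $\phi^*\in\Phi^*$. By Theorem \ref{thm:known}, choose $N\ge\max(2,1/\epsilon)$ so that for $n\ge N$, we have $R(\n_S^{\phi^*},\Dt)\le R_t^*+\epsilon/2$ with probability at least $1-\delta/2$.

Let $v=\partial(\Phi)$ and condition on $S$. The prediction $\n_S^\phi(x)$ is determined by the comparer of $\phi$ on the $n^2$ quadruples $(x,X_i,x,X_j)$. If $v=0$, all the classifiers coincide and we are done. Otherwise, their losses induce at most $(mn^2+1)^v$ patterns on any $m$ labeled points.

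Put $w=m\epsilon^2/2^{10}$. Then $mn^2+1\le2^{11}wn^4$ because $n\ge1/\epsilon$, and $w^v\le v^ve^w$. So the probability that some empirical risk on $T$ differs from its target risk by more than $\epsilon/4$ is at most
\[
8(mn^2+1)^ve^{-2w}\ \le\ 8\,(2^{11}vn^4)^v e^{-w}\ \le\ \tfrac12(n+v)^{16v}e^{-w}\ \le\ \delta/2 .
\]
The middle step uses $2^{15}\le3^{11}\le(n+v)^{11}$, and the last uses the bound on $m$. Outside the two exceptional events, empirical risk minimization gives
\[
R(\n_S^{\hat\phi},\Dt)\le R(\n_S^{\phi^*},\Dt)+\epsilon/2\le R_t^*+\epsilon .\qedhere
\]
\end{proof}

\end{document}
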